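\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\tr}{\operatorname{tr}}

\title{A Sharp Sample Threshold for Efficient List-Decodable\\ Regression using Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many genuine samples an efficient algorithm needs for list-decodable linear regression using batches. The covariates are Gaussian in $\R^d$ with unknown covariance. An $\alpha\le 1/2$ fraction of the batches have genuine labels, and an adversary who sees all the data chooses the other labels. We locate the threshold at $(4-3\alpha)d$.

For every fixed $\gamma>0$, we give an algorithm, polynomial in $d$ and $1/\alpha$, that uses batches of size $O(1/\alpha)$ and $(1+\gamma)(4-3\alpha)d$ genuine samples in total. The previous bound was $\tilde O(d/\alpha^3)$. Below the threshold we prove a lower bound against polynomials of degree $d^{\Omega(1)}$, for all batch sizes up to $d^{1/3-\epsilon}$. Since $(1+\gamma)d$ noiseless genuine samples suffice for exhaustive search, batches reduce the computational cost of an adversarial majority to a factor below four. The lower bound is evidence that they do not remove it.
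\end{abstract}

\section{Introduction}

Linear regression in $d$ dimensions needs about $d$ samples when the data can be trusted. In crowd-sourcing and sensor networks, the labels come from many sources, and most of the sources may be unreliable. If only an $\alpha\le1/2$ fraction are genuine, the regression vector is not identifiable, and one asks for a short list containing a good estimate~\cite{CSV17}. With one sample per source, this list-decoding problem appears to need resources superpolynomial in $d$ and $1/\alpha$~\cite{DKP21}.

Das, Jain, Kong and Sen~\cite{DJKS23} showed that polynomial time becomes possible when each source provides a batch of $\tilde\Omega(1/\alpha)$ samples. Their algorithm uses $\tilde O(d/\alpha^2)$ genuine batches, hence $\tilde O(d/\alpha^3)$ genuine samples, and its requirements grow with the condition number of the covariates. This leaves open how much the batch structure is worth. Must the genuine sources supply more data as the adversarial majority grows? Could large batches bring an efficient algorithm all the way down to $d$ samples?

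We address both questions when the adversary controls labels but not covariates, as happens when tasks are drawn at random and the sources report the answers.

\begin{theorem}[Informal]
Fix $\gamma>0$, and let $N$ be the total number of genuine samples, with Gaussian covariates.
\begin{enumerate}
\item If $N\ge(1+\gamma)(4-3\alpha)d$ and the batches have size $\Omega_\gamma(1/\alpha)$, then a polynomial time algorithm returns $\mathrm{poly}(1/\alpha)$ vectors, one of which has error $O_\gamma(\sigma)$. Here $\sigma$ is the noise level.
\item If $(1+\gamma)d\le N\le(4-3\alpha-\gamma)d$ and the batches have size at most $d^{1/3-\epsilon}$, then low-degree polynomials cannot distinguish a certain noiseless instance from pure noise.
\end{enumerate}
\end{theorem}

The first part cannot rest on accurate concentration of the genuine batch gradients, since the sampling error with $4d$ samples is comparable to the signal. We use a different property. However the labels are chosen, the matrix of normalized batch gradients is the sum of a matrix with the operator norm of pure noise and a matrix with short rows. The short rows turn out to be descent directions.

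Section~\ref{sec:problem} defines the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:alg} gives the algorithm and its analysis. The appendices prove the regularity conditions and the lower bound.

\section{Related Work}

{\bf List-Decodable Regression.} The first algorithms~\cite{KKK19,RY20} take time $d^{\mathrm{poly}(1/\alpha)}$, and \cite{DKP21} proved a statistical query lower bound. The batch model is due to~\cite{DJKS23}. Using higher moments, \cite{DKK25} obtained batch size $\alpha^{-O(1/k)}$ and list size $O(1/\alpha)$ from $d^{O(k)}$ genuine batches, for constant $k$. Both batch algorithms tolerate adversarial covariates and ours does not, but we know of no better earlier sample bounds for clean covariates. When every batch is i.i.d.\ from some distribution, \cite{JSK23} uses $\tilde O(d/\alpha)$ genuine samples. We take batch gradients from~\cite{DJKS23}, and the alternation of refinement and pruning from~\cite{DKK25}.

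{\bf Regression with Corrupted Labels.} With a genuine majority, our model is error correction over the reals~\cite{CT05}. Thresholds of convex decoders for block errors were studied in~\cite{SPH09,Sto09}, the latter through Gordon's Gaussian comparison method, which we also use. Computational barriers with clean covariates and no batches appear in~\cite{DGK25,DGK26}.

{\bf List Decoding of Codes.} The design matrix generates a random real linear code, and the batches are the symbols of its folded version. Folded Reed--Solomon codes can be efficiently decoded from agreement $\alpha$ at any rate below the capacity $\alpha$~\cite{GR08}. Generic codes reach capacity combinatorially~\cite{BGM23}. Our threshold for Gaussian codes is the rate $\alpha/(4-3\alpha)$, which exceeds the Johnson rate $\alpha^2$ when $\alpha<1/3$. Our list-size argument uses the link between entropy contraction and maximal correlation~\cite{AG76}. Entropy inequalities also give list-size bounds over finite fields~\cite{BCDZ25}.

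{\bf Low-Degree Lower Bounds.} We use the framework surveyed in~\cite{KWB19}. Hiding a solution without creating an outlying eigenvalue is in the spirit of quiet planting~\cite{BKW20}. Nearly orthogonal invariant tensors were used for low-degree bounds in~\cite{KMW24}.

\section{Problem formulation}\label{sec:problem}

There is a collection $B$ of $m$ batches with $n$ samples each. Batch $b$ has covariates $X^b\in\R^{n\times d}$ and labels $y^b\in\R^n$. Stacking the batches gives $X\in\R^{M\times d}$ and $y\in\R^M$, where $M=mn$. Let $\alpha\in(0,1/2]$ with $\alpha m$ an integer, and put $N=\alpha M$.

\paragraph{Distribution Assumptions.}
\begin{enumerate}
\item The rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$ for an unknown $\Sigma\succ0$.
\item For an unknown $w^*\in\R^d$, an unknown set $G\subseteq B$ of $\alpha m$ genuine batches, and a known $\sigma>0$,
\begin{equation}\label{eq:model}
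\frac1N\sum_{b\in G}\|y^b-X^bw^*\|^2\le\sigma^2 .
\end{equation}
\end{enumerate}
The set $G$, the vector $w^*$, the noise and the remaining labels may all depend on $X$. For noiseless data, $\sigma$ may be taken as small as desired. Running times count real arithmetic operations.

\section{Notation}

The letter $S$ always denotes a set of exactly $\alpha m$ batches, and $\E_S[h^b]$ is the average of $h^b$ over $b\in S$. For a matrix or vector with $M$ rows, a superscript $b$ selects the rows of batch $b$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\|w\|_\Sigma=\|\Sigma^{1/2}w\|$. The rate is $R=d/M$, and $H=\log_2(2+\|y\|_\infty/\sigma)$. The positive constants $c,C$ may change from line to line.

\section{Main Results}\label{sec:main}

Our first result needs about $4d$ genuine samples at most, however small $\alpha$ is and however ill-conditioned $\Sigma$ is.

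\begin{theorem}\label{thm:main}
Let $0<\gamma\le1$, $n\ge C/(\alpha\gamma^4)$ and $N\ge(1+\gamma)(4-3\alpha)d$. With probability at least $1-C\gamma^{-2}e^{-c\gamma^4N}$ over $X$, the following holds for all $y,w^*,G$ satisfying~\eqref{eq:model}. The algorithm of Section~\ref{sec:alg} runs in time $(2/\alpha)^{\tilde O(\gamma^{-4})}\mathrm{poly}(M,H,\log(1/\delta))$ and returns a list $L$ of size $(2/\alpha)^{O(\gamma^{-4})}$ such that, with probability at least $1-\delta$,
\[
\min_{w\in L}\|w-w^*\|_\Sigma\le C\sigma/\gamma^3 .
\]
\end{theorem}

An error of order $\sigma$ is unavoidable when $N=O(d)$, even if $G$ is known. With a larger constant in front of $d$, the same algorithm has a list of the same order as in~\cite{DJKS23}, and it also handles other designs.

\begin{theorem}\label{thm:ext}
\begin{enumerate}
\item If $N\ge400d$ and $n\ge C/\alpha$, then the algorithm has list size at most $50/\alpha^2$, error $O(\sigma)$ and polynomial running time, with probability $1-Ce^{-cN}$ over $X$.
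\item Suppose instead that the rows of $X\Sigma^{-1/2}$ are i.i.d., centered, isotropic and $K_0$-sub-Gaussian. If $N\ge Cd$ and $n\ge C/\alpha$, then the algorithm has list size $(2/\alpha)^{C}$, error $C\sigma$ and polynomial running time, with probability $1-Ce^{-cN}$ over $X$. Here $c,C$ depend only on $K_0$.
\end{enumerate}
\end{theorem}

The next theorem matches the constant $4-3\alpha$. Let $\QQ$ be the law under which all entries of $(X,y)$ are independent standard Gaussians.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1/2]$ and $\gamma,\epsilon>0$. Let $d\to\infty$ with
\[
(1+\gamma)d\le N\le(4-3\alpha-\gamma)d,\qquad n\le d^{1/3-\epsilon}.
\]
There is a law $\PP$ on $(X,y,G)$ with the following properties.
\begin{enumerate}
\item Under $\PP$, the matrix $X$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $G$ is uniform and independent of $X$. With probability $1-o(1)$, some $w^*$ satisfies $y^b=X^bw^*$ for all $b\in G$.
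\item Under $\QQ$, with probability $1-o(1)$, all $S$ and $w$ satisfy $\sum_{b\in S}\|y^b-X^bw\|^2\ge c_{\alpha,\gamma}N$.
\item Uniformly over polynomials $f(X,y)$ of degree at most $d^{\epsilon/50}$,
\[
|\E_\PP f-\E_\QQ f|\le o(1)\sqrt{\operatorname{Var}_\QQ f}.
\]
\end{enumerate}
\end{theorem}

A list decoder with error $O(\sigma)$ would distinguish $\PP$ from $\QQ$: run it with a small $\sigma$, and check whether some candidate fits $\alpha m$ batches. The dependence of $w^*$ on $X$ is immaterial here. Adding $Xw_0$ to $y$, for a sufficiently wide Gaussian $w_0$, removes it up to $o(1)$ in total variation. Like every low-degree bound, Theorem~\ref{thm:lower} is evidence of hardness and does not exclude all polynomial time algorithms.

\begin{remark}
The statistical threshold is $d$. Generic linear codes meet the generalized Singleton bound~\cite[Theorem 1.12]{BGM23}. So almost surely, for every $y$, at most $\lceil (M-N)/(N-d)\rceil$ vectors fit $N>d$ samples exactly. When $N\ge(1+\gamma)d$, exhaustive search therefore solves the noiseless problem with a list of size at most $\lceil1/(\alpha\gamma)\rceil$.
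\end{remark}

\section{Technical Overview}\label{sec:overview}

Take $\Sigma=I$, no noise and small $\alpha$. Let $w$ be the current estimate, and suppose that $\Delta=w^*-w$ has unit length. Let $u^b$ be the direction of the residual $y^b-X^bw$, and consider the normalized batch gradient $h^b=(X^b)^\top u^b/\sqrt n$. On a genuine batch, $h^b\cdot\Delta=\|X^b\Delta\|/\sqrt n$. Even for the worst $\Delta$, the average of this over $G$ is at least about $1-\sqrt{d/N}$. However, $h^b$ has length about $\sqrt{d/n}$, so its direction says almost nothing about $\Delta$.

\paragraph{How batches help.} The adversary influences $h^b$ only by choosing a unit vector in $\R^n$. We show that for every such choice, $h^b=f^b+e^b$, where $\|f^b\|\le1$ and the matrix with rows $e^b$ has norm about $\sqrt{d/n}$. This needs $m\ll d$, which here means $n\gg1/\alpha$. The average of $e^b$ over $G$ then has length at most about $\sqrt{d/N}$, so
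\[
\E_G[f^b\cdot\Delta]\ \ge\ 1-2\sqrt{d/N}-o(1).
\]
If $N>4d$, a random $f^b$ is a good direction with probability $\Omega(\alpha)$. Whitening $X$ and centering the $e^b$ improve $4$ to $4-3\alpha$.

\paragraph{Keeping the list short.} Random steps multiply the number of candidates, so we must prune. The usual argument shows that distant candidates fit nearly disjoint sets of batches. That is false here, since two of them can share almost $d$ of their $N$ samples. Instead we show that any large family of candidates carries a distribution under which a fitted batch reveals little about the candidate. The vectors $f^b$, computed at the geometric median of this distribution, contradict that.

\paragraph{Why the threshold is tight.} If $N<4d$, then $\sqrt d$ lies among the singular values of the genuine rows of $X$. When $\Delta$ is the corresponding singular vector, the genuine gradient has exactly the length that pure noise would give it. After a correction for $\alpha$, the genuine set is first visible in statistics that are cubic in its indicator vector. A random guess of this set has overlap $m^{-1/2}$ with the truth, so it sees a signal of size $Mm^{-3/2}$. This vanishes when $n\ll d^{1/3}$.

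\section{Algorithm and Proof of Theorem~\ref{thm:main}}\label{sec:alg}

We first whiten the data. For a scale $\Lambda$ fixed in Appendix~\ref{app:reg}, put
\[
U=X(X^\top X)^{-1/2},\qquad A=\frac{\sqrt m}{\Lambda}U,\qquad z=\frac{y}{\Lambda\sqrt n},\qquad v=(X^\top X/M)^{1/2}w .
\]
Then $z-Av=(y-Xw)/(\Lambda\sqrt n)$. Define the \emph{score} $s(v)=\min_S\E_S\|z^b-A^bv\|$, which is computed by sorting, and let $S(v)$ be a minimizing set. By~\eqref{eq:model}, the image $v^*$ of $w^*$ has $s(v^*)\le\sigma':=\sigma/\Lambda$.

\paragraph{Regularity Conditions.} We call $A$ \emph{regular with margin $\mu>0$} if the following hold for some $\kappa\le1$.
\begin{itemize}
\item[(R1)] Given any unit vectors $u^b\in\R^n$, one can compute in polynomial time vectors $f^b$ with $\|f^b\|\le1$ such that $\|\E_S[(A^b)^\top u^b-f^b]\|\le\kappa$ for all $S$.
\item[(R2)] $\E_S\|A^bv\|\ge(\kappa+\mu)\|v\|$ for all $S$ and $v$.
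\end{itemize}
Aligning $u^b$ with $A^bv$ in (R1) gives $\E_S\|A^bv\|\le(1+\kappa)\|v\|$. Hence $\mu\le1$, and the score is $2$-Lipschitz.

Let $f^b(v)$ be the output of (R1) when $u^b$ is the direction of $z^b-A^bv$, chosen arbitrarily if this residual is zero. Set $K=1000/\mu$ and $\tau=\sqrt{1-\mu^2/64}$, and let $T$ be the least integer with $\tau^T\le1/K$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textsc{MainAlgorithm}

Start with $L=\{0\}$ and $r=(\max_b\|z^b\|+\sigma')/\mu$. While $r\ge8K\sigma'/\mu$:
\begin{enumerate}
\item From each point of $L$, run $\lceil(4/(\alpha\mu))^T\ln(H/\delta)\rceil$ independent walks. At step $i=0,\dots,T-1$, a walk draws a uniform $b\in B$ and moves from $v$ to $v+(\mu\tau^ir/8)f^b(v)$.
\item Discard the endpoints whose score exceeds $3r/K$.
\item Replace $L$ by a maximal subset of the remaining endpoints with pairwise distances greater than $r/4$. Replace $r$ by $r/2$.
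\end{enumerate}
Return $L$, mapped back to the original coordinates.
\end{minipage}}
\medskip

The analysis rests on two lemmas. Both assume that $A$ is regular with margin $\mu$.

\begin{lemma}\label{lem:descent}
For all $v$ and $v'$, we have $\E_{S(v')}[f^b(v)\cdot(v'-v)]\ge\mu\|v'-v\|-2s(v')$.
\end{lemma}
\begin{proof}
Let $\Delta=v'-v$ and $\xi^b=z^b-A^bv'$. The residual at $v$ is $A^b\Delta+\xi^b$, so
\[
u^b\cdot A^b\Delta=\|A^b\Delta+\xi^b\|-u^b\cdot\xi^b\ge\|A^b\Delta\|-2\|\xi^b\| .
\]
Average over $S(v')$, and apply (R1) on the left and (R2) on the right.
\end{proof}

\begin{lemma}\label{lem:pack}
If $v_1,\dots,v_\ell$ have scores at most $\rho$ and pairwise distances greater than $80\rho/\mu$, then $\ell\le(40/\mu)\,\alpha^{-1.25/\mu^2}$.
\end{lemma}
\begin{proof}
Let $p_j$ be the uniform distribution on $S(v_j)$, and let $\lambda=(0.9\mu)^{-2}\le1.25/\mu^2$. For a distribution $\nu$ on $[\ell]$, put $p_\nu=\sum_j\nu_jp_j$ and
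\[
\Phi(\nu)=\mathrm{Ent}(\nu)-\lambda\big(\mathrm{Ent}(p_\nu)-\ln(\alpha m)\big),
\]
where $\mathrm{Ent}$ is Shannon entropy. Let $\nu$ maximize $\Phi$. Comparison with the uniform distribution gives $\Phi(\nu)\ge\ln\ell-\lambda\ln(1/\alpha)$.

The first-order condition says that $-\ln\nu_j-\lambda\,\mathrm{KL}(p_j\|p_\nu)$ is constant on the support of $\nu$. Its $\nu$-average is $\Phi(\nu)$, so
\begin{equation}\label{eq:atom}
\max_j\nu_j\le e^{-\Phi(\nu)}\le\alpha^{-\lambda}/\ell .
\end{equation}
Now draw $j\sim\nu$ and then $b\sim p_j$. If $\E\phi_j=0$, the second derivative of $\Phi$ along $\nu_j(1+t\phi_j)$ at $t=0$ equals $-\E\phi_j^2+\lambda\E(\E[\phi_j\mid b])^2$, and it cannot be positive. Summing over coordinates, every centered vector-valued $\phi$ satisfies
\begin{equation}\label{eq:corr}
\E\|\E[\phi_j\mid b]\|^2\le\E\|\phi_j\|^2/\lambda .
\end{equation}

Let $v_0$ minimize $\E\|v_j-v_0\|$. Optimality gives vectors $\phi_j$ of length at most one with $\E\phi_j=0$, where $\phi_j=(v_j-v_0)/\|v_j-v_0\|$ whenever $v_j\ne v_0$. At most one $v_j$ lies within $40\rho/\mu$ of $v_0$. For all other $j$, Lemma~\ref{lem:descent} gives $\E[f^b(v_0)\cdot\phi_j\mid j]\ge0.95\mu$. By~\eqref{eq:corr} and Cauchy--Schwarz,
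\[
0.95\mu-2\max_j\nu_j\le\E[f^b(v_0)\cdot\phi_j]\le\lambda^{-1/2}=0.9\mu .
\]
Thus $\max_j\nu_j\ge\mu/40$, and~\eqref{eq:atom} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ext}]
Suppose that $A$ is regular with margin $\mu$. The loop runs at most $H$ times. Since $r/4\ge80(3r/K)/\mu$, Lemma~\ref{lem:pack} bounds every list by $(40/\mu)\alpha^{-1.25/\mu^2}$. As $T=O(\mu^{-2}\log(2/\mu))$, the running time is $(2/\alpha)^{\tilde O(\mu^{-2})}\mathrm{poly}(M,H,\log(1/\delta))$.

We claim that, with probability $1-\delta$, the list always contains a point within $r$ of $v^*$. Initially this follows from (R2). Consider a walk started at such a point, and suppose that before step $i$ the error $\Delta=v^*-v$ has length at most $r_i=\tau^ir$.

If $\|\Delta\|\le r_i/2$, then any step leaves an error of at most $5r_i/8\le r_{i+1}$. Otherwise $\|\Delta\|\ge r/(2K)\ge4\sigma'/\mu$, and Lemma~\ref{lem:descent} gives $\E_{S(v^*)}[f^b(v)\cdot\Delta]\ge\mu\|\Delta\|/2$. Because $\|f^b(v)\|\le1$, at least a $\mu/4$ fraction of $S(v^*)$ satisfies $f^b(v)\cdot\Delta\ge\mu\|\Delta\|/4\ge\mu r_i/8$. For these $b$, the new squared error is at most
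\[
r_i^2-2(\mu r_i/8)^2+(\mu r_i/8)^2=r_{i+1}^2 .
\]
So each walk ends within $r/K$ of $v^*$ with probability at least $(\alpha\mu/4)^T$, and some walk does so with probability at least $1-\delta/H$. Its endpoint has score at most $\sigma'+2r/K\le3r/K$ and survives step 2. The new list then has a point within $r/4+r/K\le r/2$ of $v^*$, which proves the claim.

At termination, some $v\in L$ satisfies $\|v-v^*\|\le8000\sigma/(\Lambda\mu^2)$. Appendix~\ref{app:reg} shows that, with the stated probabilities, $\|w-w^*\|_\Sigma\le2\|v-v^*\|$ and $A$ is regular with the following parameters:
\begin{itemize}
\item $\Lambda=\Theta(1/\gamma)$ and $\mu=\Omega(\gamma^2)$ in Theorem~\ref{thm:main};
\item $\Lambda\ge1$ and $\mu=0.8$ in the first part of Theorem~\ref{thm:ext};
\item $\Lambda$ and $\mu$ depending only on $K_0$ in the second part.
\end{itemize}
Substituting these values proves both theorems.
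\end{proof}

\appendix

\section{Regularity conditions}\label{app:reg}

We use two comparison theorems for Gaussian processes.
\begin{itemize}
\item Sudakov--Fernique~\cite{Vit00}: of two processes with equal means, the one whose increments have larger variances has the larger expected supremum.
\item Gordon~\cite{Gor85}: for centered processes, $\E\min_i\max_jF_{ij}\ge\E\min_i\max_jF'_{ij}$, provided the increments of $F$ are at least those of $F'$ within each $i$, and at most those of $F'$ across different $i$.
\end{itemize}
We also use Gaussian concentration, and the fact that an $M\times p$ standard Gaussian matrix has least singular value at least $\sqrt M-\sqrt p-t$ with probability $1-e^{-t^2/2}$.

The following decomposition is the main ingredient.

\begin{lemma}\label{lem:decomp}
Let $Z\in\R^{M\times p}$ be standard Gaussian and $t\ge\sqrt m$. With probability $1-e^{-t^2/2}$, for all unit vectors $u^b\in\R^n$, the $m\times p$ matrix with rows $(Z^b)^\top u^b$ equals $E+F$, where $\|E\|\le\sqrt p+3t$ and every row of $F$ has length at most $\sqrt n$.
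\end{lemma}
\begin{proof}
For $Y\in\R^{m\times p}$ with rows $Y_b$, consider
\[
\Xi=\sup_{u,\ \|Y\|_*\le1}\ \sum_b\big(u^b\cdot Z^bY_b-\sqrt n\|Y_b\|\big).
\]
Compare this process with $\langle W,Y\rangle+\sum_b\|Y_b\|(g^b\cdot u^b-\sqrt n)$, where $W$ and the $g^b$ are independent standard Gaussians. Take two indices $(u,Y)$ and $(u',Y')$. In batch $b$, let $a,a'$ be the lengths of $Y_b,Y'_b$, let $c_1$ be the cosine between them, and let $c_2=u^b\cdot u'^b$. The contribution of this batch to the increment variance is larger in the second process by
\[
(a-a')^2+2aa'(1-c_1)(1-c_2)\ge0 .
\]
Since $\|Y\|_F\le1$, Sudakov--Fernique gives
\[
\E\,\Xi\le\E\|W\|+\E\Big(\sum_b(\|g^b\|-\sqrt n)_+^2\Big)^{1/2}\le\sqrt p+2\sqrt m .
\]
As $\Xi$ is $1$-Lipschitz in $Z$, with probability $1-e^{-t^2/2}$ all $u$ and $Y$ satisfy
\begin{equation}\label{eq:support}
\sum_bu^b\cdot Z^bY_b\le(\sqrt p+3t)\|Y\|_*+\sqrt n\sum_b\|Y_b\| .
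\end{equation}
The right side is the support function of the compact convex set of matrices $E+F$ in the statement. So the matrix with rows $(Z^b)^\top u^b$ lies in that set.
\end{proof}

Whitening all columns at once would lose a constant factor. We avoid the loss by treating the columns in $J$ groups.

\begin{theorem}\label{thm:reg}
Let $J\ge1$ be an integer, $p=\lceil d/J\rceil$, and $\sqrt m\le t<\sqrt M-\sqrt p$. Put
\[
\Lambda_1=\frac{\sqrt J}{1-(\sqrt p+t)/\sqrt M},\quad
\theta=\Lambda_1\frac{\sqrt p+4t}{\sqrt M},\quad
\Lambda=\Lambda_1+\theta,\quad
\mu=\frac1\Lambda\Big(\sqrt{1-\theta^2}-2\theta\sqrt{\tfrac{1-\alpha}\alpha}\Big).
\]
If $\mu>0$, then $A$ is regular with margin $\mu$, with probability at least $1-(2J+1)e^{-t^2/2}$.
\end{theorem}
\begin{proof}
Let $Z=X\Sigma^{-1/2}$. The conditions are unchanged by a rotation of $\R^d$, so we may take $U=Z(Z^\top Z)^{-1/2}$, which is a uniformly random orthonormal frame. Set $\kappa=\theta\sqrt{(1-\alpha)/\alpha}/\Lambda$.

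\emph{Proof of (R1).} Split the columns of $U$ into at most $J$ groups of size at most $p$. Each group has the law of $Z'(Z'^\top Z')^{-1/2}$ for a standard Gaussian $Z'$. Apply Lemma~\ref{lem:decomp} and the singular value bound to each group, and concatenate the decompositions. Squared row lengths add, and squared operator norms are subadditive. So with probability $1-2Je^{-t^2/2}$, for every $u$, the matrix with rows $\sqrt m(U^b)^\top u^b$ equals $E+F$, where
\[
\max_b\|F_b\|\le\Lambda_1,\qquad \|E\|\le\Lambda_1\sqrt{m/M}\,(\sqrt p+3t).
\]
Minimizing $\|E\|$ subject to the row constraint is a Lipschitz convex problem. Since $\theta$ has $4t$ in place of $3t$, the projected subgradient method finds such a decomposition with $\|E\|\le\theta\sqrt m$ in polynomial time.

Let $\bar e$ be the mean row of $E$, so $\|\bar e\|\le\theta$, and output $f^b=(F_b+\bar e)/\Lambda$. Then $\|f^b\|\le1$ and
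\[
\big\|\E_S[(A^b)^\top u^b-f^b]\big\|
=\frac1\Lambda\Big\|E^\top\Big(\frac{\mathbf 1_S}{\alpha m}-\frac{\mathbf 1}m\Big)\Big\|
\le\frac{\theta\sqrt m}\Lambda\sqrt{\frac{1-\alpha}{\alpha m}}=\kappa .
\]

\emph{Proof of (R2).} Let $\beta=\sqrt{\alpha(1-\theta^2)}-\theta\sqrt{1-\alpha}\in(0,1)$. Let $\mathcal T_S$ consist of the unit vectors $u\in\R^M$ with $\|u^b\|=(\alpha m)^{-1/2}$ for all $b\in S$. For a unit vector $\zeta\in\R^M$, put $a(u,\zeta)=(u-\beta\zeta)/\|u-\beta\zeta\|$. This vector makes an angle of at most $\arcsin\beta$ with $u$. Define
\[
\Xi'=\min_{S,\ \zeta,\ \|w\|=1}\ \max_{u\in\mathcal T_S}\ a(u,\zeta)\cdot Zw .
\]
Gordon's comparison with $h\cdot a+g\cdot w$, for standard Gaussian $h$ and $g$, gives
\[
\E\,\Xi'\ge\E\min_{S,\zeta}\max_{u\in\mathcal T_S} h\cdot a(u,\zeta)-\sqrt d .
\]
Rescale each block of $h$ to length $\sqrt n$, and call the result $h'$. Then $\E\|h-h'\|\le\sqrt{2m}$. Choose $u$ to be the restriction of $h'/\sqrt N$ to $S$. For every $\zeta$,
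\[
h'\cdot a(u,\zeta)\ge\sqrt{N(1-\beta^2)}-\beta\sqrt{M-N}=\theta\sqrt M,
\]
where the equality holds because $\arcsin\beta=\arcsin\sqrt\alpha-\arcsin\theta$. Since $\theta\sqrt M\ge\sqrt d+4t$, we get $\E\,\Xi'>t$. The function $\Xi'$ is $1$-Lipschitz, so it is positive with probability $1-e^{-t^2/2}$.

On this event, taking $\zeta=Zw/\|Zw\|$ shows that $(\alpha m)^{-1/2}\sum_{b\in S}\|Z^bw\|\ge\beta\|Zw\|$ for all $S$ and $w$. Equivalently, $\E_S\|A^bv\|\ge\beta\|v\|/(\Lambda\sqrt\alpha)=(\kappa+\mu)\|v\|$.
\end{proof}

\paragraph{Parameters for Theorem~\ref{thm:main}.}
Take $\eta=\gamma/200$, $J=\lceil\eta^{-2}\rceil$ and $t=\eta^2\sqrt N$. The condition $t\ge\sqrt m$ is $n\ge1/(\alpha\eta^4)$. Using $\sqrt p\le\sqrt{d/J}+t$ and $d\le M/5$, we get $\Lambda_1\le(1+2\eta)\sqrt J$ and $\theta/\sqrt\alpha\le\sqrt{d/N}+8\eta$. Therefore
\[
\theta\sqrt{(4-3\alpha)/\alpha}\le(1+\gamma)^{-1/2}+16\eta\le1-\gamma/8 .
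\]
Multiplying by the conjugate,
\[
\Lambda\mu=\frac{1-(4-3\alpha)\theta^2/\alpha}{\sqrt{1-\theta^2}+2\theta\sqrt{(1-\alpha)/\alpha}}\ge\frac\gamma{16}.
\]
Thus $\Lambda=\Theta(1/\gamma)$ and $\mu=\Omega(\gamma^2)$. With probability $1-e^{-t^2/2}$, the least singular value of $Z$ is at least $\sqrt M/2$, which gives $\|w-w^*\|_\Sigma\le2\|v-v^*\|$.

\paragraph{Parameters for Theorem~\ref{thm:ext}.}
For the first part, take $J=1$ and $t=\sqrt N/1000$. Then $\theta\le0.057\sqrt\alpha$ and $\Lambda\le1.08$, so $\mu\ge0.8$. The conversion of norms is as above.

For the second part, let $t=c_0\sqrt N\ge\sqrt m$, with $c_0$ small in terms of $K_0$. We use Talagrand's comparison theorem~\cite[Section 8.6]{Ver18}. It concerns a process on a set $\mathcal T\ni0$ that vanishes at $0$ and has $K_1$-sub-Gaussian increments in the Euclidean metric. With probability $1-2e^{-x^2}$, such a process is bounded in absolute value by $CK_1(\mathrm{width}(\mathcal T)+x\,\mathrm{radius}(\mathcal T))$, where the width is Gaussian width.

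First apply this to the linear process $\langle Z,\cdot\rangle$ on the matrices $(u^bY_b^\top)_b$ for which the right side of~\eqref{eq:support}, with $p=d$, is at most one. The bound on $\E\,\Xi$ shows that this set has width at most $2$, and its radius is at most $1/t$. So Lemma~\ref{lem:decomp} holds with both bounds multiplied by $CK_0$.

Next, a row $Z_i$ satisfies $\E|Z_i\cdot w|\ge c_3\|w\|$ for some $c_3=c_3(K_0)>0$. Apply the theorem to the centered sum of $|Z_i\cdot w|$ over the rows in $S$, on the unit ball with $x=2t$, and take a union bound over the at most $2^m$ sets $S$. For all $S$ and all unit $w$, we obtain
\[
\E_S\|Z^bw\|/\sqrt n\ \ge\ \frac1N\sum_{i\text{ in }S}|Z_i\cdot w|\ \ge\ c_3-CK_0(\sqrt d+t)/\sqrt N .
\]
Finally, $I/2\preceq Z^\top Z/M\preceq2I$ with probability $1-2e^{-cM}$~\cite[Theorem 4.6.1]{Ver18}, so whitening changes all bounds by factors of at most $\sqrt2$. Hence, for some $\Lambda=O(K_0)$, condition (R1) holds with $\Lambda\kappa=O(K_0(\sqrt{d/N}+c_0))$, and the left side of (R2) is at least $c_3\|v\|/(2\Lambda)$. For small $c_0$ and large $N/d$, the margin is at least $c_3/(4\Lambda)$.

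\section{Proof of Theorem~\ref{thm:lower}}

In this section, constants may depend on $\alpha$ and $\gamma$, and $d$ is large. Let $V$ be the column space of $X$, let $P$ be the projection onto $V$, and put $Q=I-P$. Let $\Pi_S$ project onto the coordinates of the batches in $S$, and let $O_S$ be the group of orthogonal matrices that commute with $\Pi_S$. Regard $\Theta=Q\Pi_SQ$ as an operator on $V^\perp$, and put $\lambda_\circ=1-R(1-\alpha)$.

Under $\QQ$ we can write $y=Py+\chi r$, with $\chi=\|Qy\|$. Given $(X,Py,\chi)$, the vector $r$ is uniform on the unit sphere of $V^\perp$.

\begin{lemma}\label{lem:spec}
There is a constant $h>0$ with $[\lambda_\circ-h,\lambda_\circ+h]\subset(\alpha,1)$ such that, for each $S$, the spectrum of $\Theta$ has the following properties with probability $1-o(1)$.
\begin{enumerate}
\item Every subinterval of $[\lambda_\circ-h,\lambda_\circ+h]$ of length $\ell\ge M^{-1/6}$ contains at least $cM\ell^2$ eigenvalues.
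\item $\E_\QQ[(r^\top\Theta r-\alpha)^2+(r^\top\Theta^2r-\alpha\lambda_\circ)^2\mid V]\le M^{-2/3}$.
\end{enumerate}
\end{lemma}

\paragraph{The planted distribution.}
Define $\PP_S$ by changing only the conditional law of $r$. If the properties in Lemma~\ref{lem:spec} fail, leave it unchanged. Otherwise let $\lambda$ be the eigenvalue nearest to $\lambda_\circ$. Draw independent uniform unit vectors $\phi$ in its eigenspace and $\phi_0$ in $\ker\Theta$, which is nonzero because $N+d<M$. Set
\[
r=\sqrt{\alpha/\lambda}\;\phi+\sqrt{1-\alpha/\lambda}\;\phi_0 .
\]
This choice reproduces the first two moments under $\QQ$:
\begin{equation}\label{eq:match}
r^\top\Theta r=\alpha,\qquad |r^\top\Theta^2r-\alpha\lambda_\circ|\le M^{-1/6}.
\end{equation}
The law $\PP$ draws $G$ uniformly and then samples from $\PP_G$.

\paragraph{Decomposition by degree.}
Let $\mathcal P_k\subset L^2(\QQ)$ be the space of polynomials of degree at most $k$ in the entries of $P$ and $rr^\top$. Let $\mathcal W_k$ be the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$. Let $L_{S,k}\in\mathcal W_k$ represent the functional $f\mapsto\E_{\PP_S}f$ on $\mathcal W_k$. We need two estimates, for $1\le k\le D:=d^{\epsilon/50}$.

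\begin{lemma}\label{lem:norm}
$\|L_{S,k}\|^2\le(Ck^{21}M^{1/3})^k$.
\end{lemma}

\begin{lemma}\label{lem:overlap}
For independent uniform $S$ and $S'$, we have $\E|\langle L_{S,k},L_{S',k}\rangle|\le(Ck/\sqrt m)^k\|L_{S,k}\|^2$. The norm on the right does not depend on $S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The construction does not alter $X$. The planted $r$ lies in the range of $Q-\Theta=Q(I-\Pi_G)Q$, so $Qy=Qe$ for some $e$ that vanishes on the batches in $G$. Then $y-e\in V$, which proves item 1.

Under $\QQ$, the least squared residual on a fixed $S$ is $\chi^2_{N-d}$. It is below $x(N-d)$ with probability at most $(ex)^{(N-d)/2}$. A union bound over at most $2^{N/\alpha}$ sets, with a small constant $x$, proves item 2.

For item 3, write $X=U(X^\top X)^{1/2}$ and $y=U(U^\top y)+\chi r$. The triple $(X^\top X,U^\top y,\chi)$ has the same law under $\PP$ and $\QQ$, and it is independent of $(U,r)$. Given $(P,rr^\top)$, under both laws, $U$ is a uniform orthonormal basis of $V$ and $r$ has an independent uniform sign. So the conditional expectation of $f$ given $(P,rr^\top)$ is the same function under both laws. It lies in $\mathcal P_D$, because polynomials in $U$ that are invariant under right rotations are polynomials in $UU^\top$~\cite{Wey39}. Conditioning does not increase variance, so we may assume $f\in\mathcal P_D$.

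By Cauchy--Schwarz and the two estimates, with $G$ uniform,
\[
\frac{|\E_\PP f-\E_\QQ f|^2}{\operatorname{Var}_\QQ f}\le\sum_{1\le k\le D}\|\E L_{G,k}\|^2\le\sum_{1\le k\le D}\Big(\frac{Ck^{22}M^{1/3}}{\sqrt m}\Big)^k .
\]
Since $M^{1/3}/\sqrt m=\sqrt n/M^{1/6}\le d^{-\epsilon/2}$ and $k^{22}\le d^{0.44\epsilon}$, the sum is $o(1)$.
\end{proof}

The proofs of Lemmas~\ref{lem:norm} and~\ref{lem:overlap} use the first fundamental theorem of invariant theory~\cite{Wey39}, applied to the two factors of $O_S$. It says that the $O_S$-invariant tensors in $(\R^M)^{\otimes2k}$ are spanned by those obtained by pairing the $2k$ slots and placing $I$ or $\Pi_S$ on each pair.

\subsection{Proof of Lemma~\ref{lem:spec}}
\begin{proof}
By the CS decomposition, the eigenvalues of $\Theta$ in $(0,1)$ are the numbers $1-\varsigma^2$, where $\varsigma$ ranges over the singular values of $\Pi_SU$. Since $d\le N\le M-d$, the Jacobi matrix model~\cite{ES08} applies. It states that these singular values have the same joint law as those of an upper bidiagonal matrix $W$ with diagonal $(c_d,c_{d-1}s'_{d-1},\dots,c_1s'_1)$ and superdiagonal $(s_dc'_{d-1},\dots,s_2c'_1)$. Here $s_i^2=1-c_i^2$, $s_i'^2=1-c_i'^2$, and independently
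\[
c_i^2\sim\mathrm{Beta}\Big(\frac{N-d+i}2,\frac{M-N-d+i}2\Big),\qquad
c_i'^2\sim\mathrm{Beta}\Big(\frac i2,\frac{M-2d+1+i}2\Big).
\]
Let $a_1=\sqrt{\alpha(1-R)}$ and $a_2=\sqrt{R(1-\alpha)}$. The inequalities $d<N<(4-3\alpha)d$ are equivalent to $a_2<a_1<2a_2$. Hence $1-\lambda_\circ=a_2^2$ lies inside $[(a_1-a_2)^2,(a_1+a_2)^2]$, at a distance from the endpoints that is bounded below. Choose $h$ to be a sufficiently small fraction of this distance.

With probability $1-o(1)$, all the Beta variables with $i\ge d/2$ are within $C\sqrt{\log M/M}$ of their means. Let $\ell'=\lfloor c\ell M\rfloor$ for a small $c$. Apart from its first entry, the leading $\ell'\times\ell'$ block of $WW^\top$ is then within $\ell/4$, in operator norm, of the tridiagonal Toeplitz matrix with eigenvalues
\[
a_1^2+a_2^2+2a_1a_2\cos\frac{\pi j}{\ell'+1},\qquad j=1,\dots,\ell'.
\]
Reflect the given interval by $x\mapsto1-x$. Its middle half contains $\Omega(\ell\ell')$ of these eigenvalues. Correcting the first entry and detaching the block is a perturbation of rank at most three. Weyl's inequalities now give item 1.

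For item 2, the variable $x=r^\top\Theta r=\|\Pi_Sr\|^2$ has law $\mathrm{Beta}(N/2,(M-N)/2)$. Given $r$, the space $V$ is uniform in $r^\perp$, so
\[
r^\top\Theta^2r=x-\|P\Pi_Sr\|^2=x-(x-x^2)x',\qquad x'\sim\mathrm{Beta}\Big(\frac d2,\frac{M-1-d}2\Big).
\]
The expression in item 2 therefore has mean $O(1/M)$, and Markov's inequality applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:norm}}
\begin{proof}
It suffices to show that $|\E_{\PP_S}f|^2\le(Ck^{21}M^{1/3})^k\E_\QQ f^2$ for $f\in\mathcal P_k$. Both laws are $O_S$-invariant, so we may average $f$ over $O_S$. We prove the bound conditionally on $V$. It is trivial unless the properties in Lemma~\ref{lem:spec} hold, so assume that they do.

\emph{Step 1: reduction to moments.} The averaged $f$ is a combination of products of traces not involving $r$ and of chains $r^\top(\cdots)r$. Inside a chain, factors $I$ or $\Pi_S$ alternate with factors $P$. A term with $j$ factors $rr^\top$ has $j$ chains, which contain at most $k-j$ factors $P$ in total. Substituting $P=I-Q$ writes a chain with $i$ factors $P$ as a combination of the quantities $r^\top\Theta^{i'}r$ with $i'\le i+1$. Hence, given $V$,
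\[
f=F(\psi_1,\dots,\psi_k),\qquad \psi_j=r^\top\big((\Theta-\lambda_\circ)/h\big)^jr,
\]
where $F$ is a polynomial of \emph{weighted} degree at most $k$, and $\psi_j$ has weight $j$.

Under $\PP_S$, the vector $\psi$ takes a single value $\psi^*$. Under $\QQ$, we have $\psi_j=\sum_ip_ix_i^j$, where the $x_i$ are the eigenvalues of $(\Theta-\lambda_\circ)/h$ and $p$ is Dirichlet$(1/2,\dots,1/2)$.

\emph{Step 2: conditioning.} Let $\xi_l=\cos\frac{(2l+1)\pi}{2k+2}$ for $0\le l\le k$. By Lemma~\ref{lem:spec}, for each $l$ we can choose a bin of $s=\lfloor cM/k^6\rfloor$ eigenvalues $x_i$ within $1/(4(k+1)^3)$ of $\xi_l$. These bins are disjoint and lie in $[-1,1]$.

Let $p_*$ be the total $p$-weight of the bins, let $p_*\omega_l$ be the weight of bin $l$, and let $\nu_l$ be the normalized weights within that bin. Let $\mathcal F$ record $p_*$, all the $\nu_l$, and all weights outside the bins. Then $\omega$ is Dirichlet$(s/2,\dots,s/2)$ and independent of $\mathcal F$. Given $\mathcal F$, the vector $\psi$ is affine in $\omega$, and its value at the barycenter is $\psi^0=\E_\QQ[\psi\mid V,\mathcal F]$.

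By Markov's and Chebyshev's inequalities, item 2 of Lemma~\ref{lem:spec} and~\eqref{eq:match}, we can fix a value of $\mathcal F$ for which
\[
p_*\ge s/M,\qquad \E_\QQ[f^2\mid V,\mathcal F]\le4\E_\QQ[f^2\mid V],
\]
and for which $\Delta=\psi^*-\psi^0$ satisfies $|\Delta_1|\le CM^{-1/3}$ and $|\Delta_2|\le CM^{-1/6}$. We also have $|\Delta_j|\le2h^{-j}$ for every $j$. Thus
\begin{equation}\label{eq:delta}
|\Delta_j|\le M^{-1/2}(CM^{1/6})^j\qquad(1\le j\le k).
\end{equation}

\emph{Step 3: a bound near the barycenter.} Use $\omega_1,\dots,\omega_k$ as coordinates. Each has variance at most $2/((k+1)^2s)$, so the cube of half-width $2/\sqrt s$ about the barycenter has probability at least $1/2$. The density is largest at the barycenter, so its value there is at least $\frac12(\sqrt s/4)^k$.

Let $\mathcal C$ be the concentric cube of half-width $b_0=(k+1)^{-3}s^{-1/2}$. On $\mathcal C$, the numbers $e_l=(k+1)\omega_l-1$ sum to zero and satisfy $|e_l|\le1/((k+1)\sqrt s)$. So the ratio of the density to its maximum is $\prod_l(1+e_l)^{s/2-1}\ge\exp(-\frac s2\sum_le_l^2)\ge1/e$. Expansion in products of Legendre polynomials shows that $\sup_{\mathcal C}F^2$ is at most $(k+1)^{2k}$ times the average of $F^2$ over $\mathcal C$. Together these facts give
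\begin{equation}\label{eq:box}
\sup_{\mathcal C}F^2\le(Ck^5)^k\,\E_\QQ[f^2\mid V].
\end{equation}

\emph{Step 4: the moments attained on $\mathcal C$.} Given $\varepsilon_1,\dots,\varepsilon_k$, set $\varepsilon_0=0$. We look for changes $\beta_l$ in the bin weights such that $\sum_l\beta_l\int x^jd\nu_l=\varepsilon_j$ for $0\le j\le k$.

The Lagrange polynomials of the nodes $\xi_l$ are $q_l(x)=\frac1{k+1}(1+2\sum_{j=1}^kT_j(\xi_l)T_j(x))$, where $T_j$ is the Chebyshev polynomial. So $|q_l|\le2$ on $[-1,1]$. By Markov's polynomial inequality, $|q_l'|\le2k^2$ there, and the coefficient of $x^j$ in $q_l$ is at most $2k^{2j}$ in absolute value. In the Lagrange basis, the matrix $(\int q_{l'}d\nu_l)$ of our system is therefore entrywise within $1/(2(k+1))$ of the identity. The system has a solution with $\max_l|\beta_l|\le4\sum_jk^{2j}|\varepsilon_j|$.

Since $p_*b_0\ge ck^{-6}M^{-1/2}$, the point $\psi^0+\varepsilon$ is attained on $\mathcal C$ whenever
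\begin{equation}\label{eq:reach}
\sum_jk^{2j}|\varepsilon_j|\le ck^{-6}M^{-1/2}.
\end{equation}

\emph{Step 5: extrapolation.} Let $g(t)=F(\psi^0_1+t\Delta_1,\ \psi^0_2+t^2\Delta_2,\ \dots,\ \psi^0_k+t^k\Delta_k)$. By the bound on weighted degree, $g$ has degree at most $k$, and $g(1)=F(\psi^*)$. By~\eqref{eq:delta}, the vector $\varepsilon_j=t^j\Delta_j$ satisfies~\eqref{eq:reach} for all $|t|\le t_0=ck^{-8}M^{-1/6}$. Chebyshev's extremal inequality gives $|g(1)|\le(2/t_0)^k\sup_{|t|\le t_0}|g(t)|$. With~\eqref{eq:box}, this yields
\[
F(\psi^*)^2\le(Ck^{21}M^{1/3})^k\,\E_\QQ[f^2\mid V].\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}
\begin{proof}
Call a tensor \emph{traceless} if contracting any two of its slots gives zero. We first embed $\mathcal W_k$ in a space of traceless tensors.

Let $\iota$ send a tuple $(T_0,\dots,T_k)$ of tensors of order $2k$ to the projection onto $\mathcal W_k$ of
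\[
\sum_j\langle T_j,P^{\otimes j}\otimes(rr^\top)^{\otimes(k-j)}\rangle .
\]
This map is onto, and it commutes with $O(M)$ because $\QQ$ is rotation invariant. A tensor with $I$ on a pair of slots produces a polynomial of lower degree, by the identities $P^2=P$, $\tr P=d$, $Pr=0$ and $r^\top r=1$. Such tensors lie in $\ker\iota$. Hence $\iota^*(\iota\iota^*)^{-1/2}$ is an equivariant isometry from $\mathcal W_k$ into tuples of traceless tensors.

The element $L_{S,k}$ is $O_S$-invariant, and $L_{S',k}=gL_{S,k}$ for a permutation matrix $g$ that takes $S$ to $S'$. It therefore suffices to bound $\langle T,gT\rangle$ for a traceless, $O_S$-invariant tensor $T$.

Let $\tilde\Pi_S=(\Pi_S-\alpha I)/\sqrt{\alpha(1-\alpha)}$. Then $\tr\tilde\Pi_S=0$, $\tr\tilde\Pi_S^2=M$ and $\|\tilde\Pi_S\|^2\le1/\alpha$. Put $q=\tr(\tilde\Pi_S\tilde\Pi_{S'})/M$. A \emph{colored pairing} $\pi$ pairs the $2k$ slots and marks each pair with $I$ or $\tilde\Pi$. Let $T_\pi(S)$ be the corresponding product of copies of $I$ and $\tilde\Pi_S$, multiplied by $M^{-k/2}$. This is a unit tensor. By invariance, $T=\sum_\pi a_\pi T_\pi(S)$, and then $gT=\sum_\pi a_\pi T_\pi(S')$.

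The inner product $\langle T_\pi(S),T_{\pi'}(S')\rangle$ factors over the cycles in the union of the two pairings.
\begin{itemize}
\item A common pair contributes $1$ if both marks are $I$, $q$ if both are $\tilde\Pi$, and $0$ otherwise.
\item A cycle with $\ell\ge2$ pairs from each pairing contributes at most $M^{1-\ell}\alpha^{-\ell}\le(\alpha\sqrt M)^{-\ell}$ in absolute value.
\end{itemize}
For a fixed $\pi$, at most $\binom kj(2j-1)!!\,2^j\le(4k)^j$ colored pairings change exactly $j$ pairs and keep the marks on the others. Put $\eta=4k/(\alpha\sqrt M)\le1/3$.

When $S'=S$, the off-diagonal absolute row sums of the Gram matrix are at most $\sum_{j\ge1}\eta^j\le1/2$. Hence $\sum_\pi a_\pi^2\le2\|T\|^2$.

For general $S'$, the tensor $gT$ is traceless, so $\langle T_\pi(S),gT\rangle=0$ unless all marks of $\pi$ are $\tilde\Pi$. Restricted to these rows, the matrix of inner products has absolute row and column sums at most $\sum_j\eta^j|q|^{k-j}\le(|q|+\eta)^k$. Therefore
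\[
|\langle T,gT\rangle|\le2(|q|+\eta)^k\|T\|^2 .
\]
Finally, $q=(|S\cap S'|/m-\alpha^2)/(\alpha(1-\alpha))$. Hoeffding's inequality for sampling without replacement gives $\E|q|^k\le(Ck/m)^{k/2}$. So $2\,\E(|q|+\eta)^k\le(Ck/\sqrt m)^k$, as required.
\end{proof}

\end{document}
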